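# Kardar–Parisi–Zhang scaling of the spectral form factor and Thouless time in a kicked random-phase chain with $U(1)$ symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Within the random phase approximation, Kumar, Prosen and Roy found a Thouless time $t^*\propto L^2$ for number-conserving kicked fermionic chains of length $L$, with or without time reversal ($\mathcal T$) symmetry. We examine how far this law extends to other local kicks. When $\mathcal T$ is a symmetry that fixes the basis states, the leading-order spectral form factor gives $t^*\ge cL^2$ for every finite-range charge-conserving kick at nontrivial filling. Without $\mathcal T$-symmetry, we prove that this bound fails. Our example is a two-layer nearest-neighbor circuit of 15-level sites that conserves a $U(1)$ charge over each full period. We take independent random phases, odd $L$ and zero total charge. The exact form factor $K(t)$ then reaches the unitary ramp, to any small fixed tolerance, at a time of order $L^{3/2}$, and it follows the ramp for an exponentially long time. Along even times of order $L^{3/2}$, $K(t)/t$ converges to an explicit Kardar–Parisi–Zhang scaling function. The proof bounds all permutation diagrams and all slow eigenvalues of the doubly stochastic matrix $\mathcal M$. It uses no Trotter limit and no limit of large local dimension.

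## I. Introduction

The levels of a chaotic quantum system are correlated as in random matrix theory (RMT), but only beyond a system-dependent time. This Thouless time $t^*$ is read from the spectral form factor (SFF) $K(t)$. It marks the onset of the ramp, which is $K(t)\simeq 2t$ for the circular orthogonal ensemble and $K(t)=t$ for the circular unitary ensemble (CUE).

For periodically kicked many-body systems, Kos, Ljubotina and Prosen [1] computed the SFF in the random phase approximation (RPA). Roy and Prosen [2] expressed its leading order through a doubly stochastic matrix $\mathcal M$, of a kind familiar from quantum graphs [3]. Kumar, Prosen and Roy [4] extended the method to all three Dyson classes. For their chains with $U(1)$ symmetry they obtained $t^*\propto L^2$ in each class, so that breaking time reversal left the scaling unchanged. The same law holds for charge-conserving Floquet circuits at infinite local dimension [5] and in diffusive hydrodynamics [6]. Further conservation laws lengthen $t^*$ [7].

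Reference [4] also observes that $\mathcal M$ is not symmetric when $\mathcal T$ is broken. Such a matrix can carry a stationary current, and a current that is nonlinear in the density is expected to produce Kardar–Parisi–Zhang (KPZ) scaling. This mechanism is known for transport. Local unitaries can pump charge [8,9], and KPZ behavior has been found for chiral edges [10] and deterministic circuits [11]. Closest to our model, Sharipov, Duh, Kim and Hübner [12] constructed chaotic quantum circuits whose charge correlations have KPZ form, which they derived by nonlinear fluctuating hydrodynamics. For the SFF, Winer and Swingle [13] noted that KPZ interactions invalidate their linear theory of sound in one dimension. We know of no earlier derivation of the SFF in the KPZ regime.

We construct a local kick for which $\mathcal M$ reduces exactly to a discrete-time totally asymmetric simple exclusion process (TASEP). For an odd number $L$ of cells and zero charge, we prove that the full SFF of the random phase ensemble has a Thouless time of order $L^{3/2}$. We also compute its scaling limit along even times. A complementary bound shows that, at leading order, no local kick with symmetric $\mathcal M$ can beat $L^2$.

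The exponent $3/2$ of the TASEP on a ring is classical. Gwa and Spohn [14] and Golinelli and Mallick [15] computed the gap by Bethe ansatz. Prolhac described the low-lying eigenvalues through particle-hole excitations and a Riemann surface [16], and we use his description. Rigorous results on this time scale include current fluctuations [17] and the mixing time [18]. The SFF needs more than the gap. There are about $4^L$ eigenvalues, so the gap alone gives only $t^*=O(L^{5/2})$, which is weaker than the diffusive law. Our main estimate bounds the number of slow eigenvalues uniformly in $L$.

Section II defines the model and states two technical theorems, and Sec. III states the main results. Sections IV–VI prove the technical theorems. Sections VII and VIII treat systems without and with $\mathcal T$-symmetry, and Sec. IX concludes. Two appendices contain the Bethe ansatz calculations.

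## II. Models and observables of interest

We consider Floquet operators $U=VW$ on a charge sector of dimension $\mathcal N$, spanned by product states $|n\rangle$. The kick $V$ is a fixed unitary. The matrix $W$ is diagonal, with independent entries uniform on the unit circle. This is the RPA ensemble of Ref. [4], and we make no further approximation. For $t\ge1$, define
$$
K(t)=\big\langle|\mathrm{tr}\,U^t|^2\big\rangle,\qquad \mathcal M_{nn'}=|V_{nn'}|^2,\qquad \tilde{\mathcal M}_{nn'}=V_{nn'}V^*_{n'n}. \tag{1}
$$
The letters $c,C$ denote positive constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. The operator norm is $\|\cdot\|$.

The first theorem gives a condition under which the leading-order SFF is exact up to a small error.

**Theorem 1**: Let $V$ be any $\mathcal N\times\mathcal N$ unitary. Put $\mu=\max_{n,n'}\mathcal M_{nn'}$ and $\varepsilon=\mathcal N\mu\max(\sqrt\mu,\|\tilde{\mathcal M}\|)$. If $t\ge3$ and $(2t)^{13}\varepsilon\le\frac12$, then
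$$
|K(t)-t\,\mathrm{tr}\mathcal M^t|\le(2t)^{17}\varepsilon. \tag{2}
$$
If $V$ is symmetric, the same statement holds with $2t\,\mathrm{tr}\mathcal M^t$ in place of $t\,\mathrm{tr}\mathcal M^t$ and with $\varepsilon=\mathcal N\mu^{3/2}$.

Our model lives on a ring of $L$ cells, with $L$ odd. Each cell contains a right-moving qutrit, a left-moving qutrit and two five-level spins. The qutrit state $|2\rangle$ is a particle, and $|0\rangle,|1\rangle$ are two colors of vacancy. Let $r_x,l_x\in\{0,1\}$ be the particle numbers of the two qutrits in cell $x$. The kick and the charge are
$$
V=\mathsf S\prod_{x=1}^L\mathsf C_x\Phi_x,\qquad Q=\sum_{x=1}^L(r_x-l_x). \tag{3}
$$
We work in the sector $Q=0$. The shift $\mathsf S$ carries each right-moving qutrit from $x$ to $x+1$ and each left-moving qutrit from $x$ to $x-1$.

The gate $\mathsf C$ acts on the two qutrits of a cell. For $a,b\in\{0,1\}$, write $|a,b\rangle=|2a+b\rangle_v$, with the label read modulo 4. Then
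$$
\begin{aligned}
\mathsf C|2,a\rangle&=\tfrac1{\sqrt2}\big(|2,0\rangle+(-1)^a|2,1\rangle\big),\\
\mathsf C|a,2\rangle&=\tfrac1{\sqrt2}\big(|0,2\rangle+(-1)^a|1,2\rangle\big),\\
\mathsf C|2,2\rangle&=\tfrac12\textstyle\sum_j|j\rangle_v,\\
\mathsf C|j\rangle_v&=\tfrac12|2,2\rangle+\tfrac{\sqrt3}4\textstyle\sum_{j'}f_{j'-j}|j'\rangle_v,
\end{aligned} \tag{4}
$$
where $(f_0,f_1,f_2,f_3)=(1,-1,e^{i\gamma},-e^{i\gamma})$ and $\cos\gamma=-1/3$. The sum $\sum_jf_j\,i^{jm}$ vanishes for $m=0$ and has squared modulus $16/3$ for $m=1,2,3$. Thus $\mathsf C$ exchanges $|2,2\rangle$ with $\frac12\sum_j|j\rangle_v$ and multiplies the other three Fourier states by phases, so it is unitary.

The gate $\Phi$ acts on the two five-level spins of a cell:
$$
\langle a,b|\Phi|a',b'\rangle=\tfrac15e^{2\pi i(ab'-ba')/5}. \tag{5}
$$
These spins serve only to make $\varepsilon$ small. They do not change $\mathrm{tr}\mathcal M^t$.

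The shift $\mathsf S$ is a swap of qutrits within cells followed by a swap between neighboring cells. Hence $V$ is a two-layer nearest-neighbor circuit on $2L$ sites of dimension 15. Its gates depend neither on the cell nor on $L$. Each layer reverses the sign of $Q$, and the whole kick commutes with $Q$.

**Theorem 2**: For the model (3) with large odd $L$ and $Q=0$, the eigenvalue 1 of $\mathcal M$ is simple. For every $E\ge1$, counting with algebraic multiplicity,
$$
\#\big\{\lambda\in\mathrm{spec}\,\mathcal M:\ |\lambda|\ge e^{-E/L^{3/2}}\big\}\le e^{CE^{2/3}}, \tag{6}
$$
where $C$ is independent of $E$ and $L$.

## III. Outline of the Results

### A. Absence of $\mathcal T$-symmetry

We first define the scaling function, following Ref. [16]. For $\nu$ in the strip $|\mathrm{Im}\,\nu|\le\pi$ and odd integers $k$, put $\kappa_k=\sqrt{i\pi k-\nu}$. Square roots and logarithms take principal values inside the strip and are continued to its edges.

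A *label* $(\nu,P,H)$ consists of such a $\nu$ and two finite sets $P,H$ of odd integers with $|P|=|H|$. Put $n_k=\mathbf 1_P(k)+\mathbf 1_H(k)$. We identify two labels when they have the same $Z=e^\nu$ and the same multiset $\{\kappa_k:k\notin H\}\cup\{-\kappa_k:k\in P\}$. This glues the strips into a Riemann surface $\mathcal R$, not necessarily connected, with square-root branch points over $Z=-1$. Define
$$
\begin{aligned}
\mathcal E&=\frac2\pi\int_0^\infty v^2\ln(1+e^{\nu-v^2})\,dv+\frac23\sum_kn_k\kappa_k^3,\\
\eta=\frac{d\mathcal E}{d\nu}&=\frac1\pi\int_0^\infty\ln(1+e^{\nu-v^2})\,dv-\sum_kn_k\kappa_k.
\end{aligned} \tag{7}
$$
Both functions are holomorphic on $\mathcal R$, as shown in Sec. VII. Let $\mathcal E_1,\mathcal E_2,\dots$ be the values of $\mathcal E$ at the zeros of $\eta$, repeated according to multiplicity, and put
$$
F(\tau)=1+\sum_{j}e^{\tau\mathcal E_j}. \tag{8}
$$

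For a tolerance $\delta>0$, let $t^*_\delta$ be the least positive integer such that $|K(t)/t-1|\le\delta$ whenever $t^*_\delta\le t\le e^{L/200}$. Reference [4] uses instead $t^*=(\ln d_1+1)/\big|\ln|\lambda_1|\big|$. Here $\lambda_1$ is an eigenvalue of $\mathcal M$ of second-largest modulus, and $d_1$ is its degeneracy. Our main result covers both definitions.

**Theorem 3**: All $\mathcal E_j$ have negative real part, the series (8) converges absolutely for $\tau>0$, and $F\not\equiv1$. For the model (3) with $Q=0$, the following hold as $L\to\infty$ through odd values.

(a) For $L^{3/2}\le t\le e^{L/200}$,
$$
|K(t)/t-1|\le Ce^{-ct/L^{3/2}}+Ce^{-L/50}. \tag{9}
$$

(b) If $t$ is even and $t/(2L)^{3/2}\to2\tau\in(0,\infty)$, then $K(t)/t\to F(\tau)$.

(c) For every sufficiently small fixed $\delta>0$, $t^*_\delta\asymp L^{3/2}$. Also $t^*\asymp L^{3/2}$.

For $P=\{1\}$ and $H=\{-1\}$, the equation $\eta=0$ is the gap equation of Refs. [14,15], and its known solution corresponds to $\mathcal E\approx-9.2$. We do not use this numerical value.

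### B. $\mathcal T^2=1$

Consider any ring of $L$ sites of dimension $d$ with charge $Q=\sum_xq_x$. The operators $q_x$ are copies of one diagonal matrix whose set of eigenvalues is $\{0,1,\dots,r\}$, with $r\ge1$. We call $V$ a *local conserving kick of range $R$* in either of two cases:

(i) $V$ commutes with $Q$, and conjugation by $V$ extends the support of any operator by at most $R$ sites on each side.

(ii) $V=e^{-iH_1}$, where $H_1=\sum_xh_x$ commutes with $Q$, each $h_x$ acts on sites $x,\dots,x+R$, and $\|h_x\|\le J$.

The model (3) satisfies (i), with cells as sites and $q_x=r_x-l_x+1$. In the class $\mathcal T^2=1$ of Ref. [4], $\mathcal T$ fixes the basis states, so $V$ and $\mathcal M$ are symmetric.

**Theorem 4**: Let $V$ be a local conserving kick, restricted to a sector with $\rho_0\le Q/L\le r-\rho_0$, where $\rho_0>0$. Suppose that $\mathcal M$ is symmetric. For large $L$, the second-largest eigenvalue of $\mathcal M$ is at least $1-C/L^2$, and for all even $t$,
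$$
\mathrm{tr}\mathcal M^t\ge1+e^{-Ct/L^2}. \tag{10}
$$
The constants depend only on $d,R,J,\rho_0$. If moreover $V$ is symmetric and $\mathcal N\mu^{3/2}\le e^{-cL}$, then $K(t)/2t\ge1+e^{-Ct/L^2}-o(1)$ for even $t$ with $4\le t\le L^3$.

| Symmetry | Kick with $U(1)$ symmetry | Thouless time | Source |
|---|---|---|---|
| All three classes | Fermion hopping | $\propto L^2$ | Ref. [4] |
| $\mathcal T^2=1$, basis states fixed | Every local conserving kick, nontrivial filling | $\ge cL^2$ at leading order | Theorem 4 |
| Absence of $\mathcal T$ | Eq. (3), odd $L$, $Q=0$ | $\asymp L^{3/2}$ for the exact SFF | Theorem 3 |

## IV. Proof of Theorem 1

**Step 1**: *Diagrams with at most one imposed repetition bound the SFF from both sides.* For $\mathbf n=(n_1,\dots,n_t)$, put $A(\mathbf n)=\prod_iV_{n_in_{i+1}}$, with $n_{t+1}=n_1$. For a multiset $\mathfrak m$ of $t$ states, let $c_{\mathfrak m}$ be the sum of $A$ over its distinct orderings. The phase average gives $K(t)=\sum_{\mathfrak m}|c_{\mathfrak m}|^2$.

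Following Ref. [4], define for $\pi\in S_t$ and $i<j$
$$
\mathcal Y_\pi=\sum_{\mathbf n}A(\mathbf n)A(\mathbf n\circ\pi)^*,\qquad
\mathcal Y^{ij}_\pi=\sum_{\mathbf n}\delta_{n_in_j}A(\mathbf n)A(\mathbf n\circ\pi)^*.
$$
Let $\mathfrak m!$ be the product of the factorials of the multiplicities, and let $p(\mathfrak m)$ count the pairs of equal entries. Then $\sum_\pi\mathcal Y_\pi=\sum_{\mathfrak m}\mathfrak m!\,|c_{\mathfrak m}|^2$ and $\sum_{\pi,i<j}\mathcal Y_\pi^{ij}=\sum_{\mathfrak m}p(\mathfrak m)\,\mathfrak m!\,|c_{\mathfrak m}|^2$. Since $0\le\mathfrak m!-1\le p(\mathfrak m)\,\mathfrak m!$,
$$
\sum_\pi\mathcal Y_\pi-\sum_\pi\sum_{i<j}\mathcal Y^{ij}_\pi\le K(t)\le\sum_\pi\mathcal Y_\pi. \tag{11}
$$

**Step 2**: *Counting diagrams.* On the vertices $1,\dots,t$, draw blue edges $i\to i+1$ and red edges $\pi(i)\to\pi(i+1)$. Call a blue edge *broken* if no red edge has the same endpoints and direction. For symmetric $V$, ignore the direction in this definition.

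The permutations without broken edges are the $t$ rotations, together with the $t$ reflections in the symmetric case. Each has $\mathcal Y_\pi=\mathrm{tr}\mathcal M^t$. Every positive power of $\mathcal M$ has entries at most $\mu$, so each also has
$$
\mathcal Y^{ij}_\pi=\sum_n(\mathcal M^{j-i})_{nn}(\mathcal M^{t-j+i})_{nn}\le\mathcal N\mu^2\le\varepsilon.
$$

A permutation with $b\ge1$ broken edges is determined by these edges, a cyclic order and orientations of the $b$ remaining arcs, and a starting point. There are at most $t\binom tb(b-1)!\,2^b\le t(2t)^b$ of them.

**Step 3**: *Bounding one diagram.* We keep some edges as operators, an idea from the graph-sum bounds of Mingo and Speicher [19]. Choose $k=\lceil b/13\rceil$ disjoint broken edges such that no edge of either color joins two of them. A greedy choice works, since each choice excludes at most 13 blue edges, itself included. Let $I_1$ be their tails, $I_2$ their heads, and $I_0$ the other vertices.

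Suppose that $k'$ of the chosen edges have an antiparallel red partner. In the symmetric case $k'=0$. The chosen edges and their partners form a tensor product $B$ of $k-k'$ copies of $V$ and $k'$ copies of $\tilde{\mathcal M}$.

Divide the other edges between two graphs.

- $G_1$, on $I_0\cup I_1$, receives those meeting $I_1$ and the blue edges inside $I_0$.
- $G_2$, on $I_0\cup I_2$, receives those meeting $I_2$ and the red edges inside $I_0$.

The graph $G_1$ contains the blue cycle with $I_2$ deleted, and $G_2$ contains the red cycle with $I_1$ deleted. Each therefore has at most $k$ components.

Let $f_s$ be the product of the matrix elements along $G_s$. The Cauchy–Schwarz inequality gives $|\mathcal Y_\pi|\le\|B\|\,\|f_1\|_2\|f_2\|_2$. The quantity $\|f_s\|_2^2$ is a sum of products of entries of $\mathcal M$. Bound each factor outside a spanning forest by $\mu$, and sum over the forest using double stochasticity. If $G_s$ has $e_s$ edges and $c_s$ components, this gives
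$$
\|f_s\|_2^2\le\mathcal N^{c_s}\mu^{\,e_s-(t-k)+c_s}.
$$
Now $e_1+e_2=2t-k-k'$, $c_1+c_2\le2k$ and $\mathcal N\mu\ge1$. Therefore
$$
|\mathcal Y_\pi|\le(\mathcal N\mu)^k\mu^{(k-k')/2}\|\tilde{\mathcal M}\|^{k'}\le\varepsilon^k. \tag{12}
$$
The argument is unchanged if the vertices carry weights of modulus one. Since $\delta_{n_in_j}=\mathcal N^{-1}\sum_{m=1}^{\mathcal N}e^{2\pi\mathrm i\,m(n_i-n_j)/\mathcal N}$, Eq. (12) also bounds $|\mathcal Y_\pi^{ij}|$.

Finally, $\sum_{b\ge1}t(2t)^b\varepsilon^{\lceil b/13\rceil}\le26t(2t)^{13}\varepsilon$. By Eq. (11), the error in Eq. (2) is at most $(1+t^2/2)\,26t(2t)^{13}\varepsilon+t^3\varepsilon\le(2t)^{17}\varepsilon$. ∎

For the model (3), we have $\mathcal N\le225^L$ and $\mu\le50^{-L}$. The matrix $\tilde{\mathcal M}$ is the tensor product of a qutrit part and $L$ spin parts. The qutrit part has norm at most 1, because its absolute row and column sums are at most 1. Each spin part has entries $\frac1{25}e^{4\pi i(ab'-ba')/5}$ and norm $1/5$. Hence $\varepsilon\le(9/10)^L$, and for large $L$,
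$$
|K(t)/t-\mathrm{tr}\mathcal M^t|\le Ce^{-L/50},\qquad3\le t\le e^{L/200}. \tag{13}
$$

## V. Mapping of $\mathcal M$ to an exclusion process

### A. Occupation patterns

The squared moduli of the entries in Eqs. (4) and (5) do not depend on colors or spins. Thus $\mathcal M=AB$, where $B$ records only the pattern $(r_x,l_x)_x$ of a state and $A$ draws the next state from that pattern. The nonzero eigenvalues of $\mathcal M$ are those of the pattern chain $\mathcal P=BA$, with the same multiplicities.

In this chain, a cell $(1,1)$ becomes $(0,0)$, and a cell $(0,0)$ becomes $(1,1)$ with probability $1/4$. All other cells are unchanged, and then the particles move. These are the kinks and antikinks of a discrete polynuclear growth model [20].

At step $s=1,2,\dots$, represent cell $x$ by the sites $(y,y+1)$ of $\mathbb Z_{2L}$, where $y\equiv x\pmod L$ and $y\equiv s\pmod2$. This determines $y$ because $L$ is odd. Give these sites the occupations $(1-r_x,l_x)$, and call the occupied sites *walkers*. There are $L-Q=L$ walkers.

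If the gate produces $(r'_x,l'_x)$, the same two sites have occupations $(l'_x,1-r'_x)$ at the next step. The rule at step $s$ is therefore as follows. A walker on a site $y\equiv s\pmod 2$ jumps to $y+1$ with probability $3/4$ if that site is empty, and the other walkers stay.

Let $T$ be the transition matrix for steps 1 and 2 together. It is conjugate to $\mathcal P^2$, up to transposition. It is irreducible, since any single allowed jump can occur alone. So 1 is a simple eigenvalue of $T$ and of $\mathcal M$. Writing $\Lambda$ for the eigenvalues of $T$, we obtain
$$
|\mathrm{tr}\mathcal M^t-1|\le\sum_{\Lambda\ne1}|\Lambda|^{t/2},\qquad\mathrm{tr}\mathcal M^t=1+\sum_{\Lambda\ne1}\Lambda^{t/2}\quad(t\text{ even}). \tag{14}
$$

### B. Bethe roots

We also need the twist that counts the current [21]. Lift the walkers to integers $x_1<\dots<x_L<x_1+2L$. Let $T(a)$ be the two-step transition operator acting on functions with
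$$
\Psi(x_2,\dots,x_L,x_1+2L)=a\,\Psi(x_1,\dots,x_L). \tag{15}
$$
It is a matrix of size $\binom{2L}L$ whose entries are Laurent polynomials in $a$ with nonnegative coefficients, and $T(1)=T$.

For a complex number $w$, put
$$
\xi=\frac{4w-1}3,\qquad g=1-\frac1\xi,\qquad Y=\frac{\xi^2}w. \tag{16}
$$
The equation $(gY)^L=z$ has $2L$ roots $w$. Let $\mathcal R_L$ be the compact, possibly disconnected, Riemann surface of pairs $(z,S)$, where $S$ is a choice of $L$ of these roots. It carries the meromorphic functions
$$
\alpha=z\prod_{w\in S}g(w)^{-1},\qquad\Lambda=\prod_{w\in S}w. \tag{17}
$$

**Lemma 1** (App. A): For each complex $a\ne0$, the eigenvalues of $T(a)$ are the values of $\Lambda$ at the zeros of $\alpha-a$ on $\mathcal R_L$, both counted with multiplicity. For $a=1$, exactly one zero lies over $z\in\{0,\infty\}$, and it gives $\Lambda=1$.

For $z\neq0,\infty$, write $z=(4/9)^Le^\nu$ with $|\mathrm{Im}\,\nu|\le\pi$, and put $\nu_1=\mathrm{Re}\,\nu$. With $w=e^\theta/2$, we have $gY=-\frac49(5-4\cosh\theta)$. The roots are thus $\pm\theta_k$, where
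$$
5-4\cosh\theta_k=e^{(\nu-i\pi k)/L},\qquad k\text{ odd},\quad-L<k\le L. \tag{18}
$$
Inside the strip, $\cosh\theta_k\notin[-1,1]$. We choose $\mathrm{Re}\,\theta_k>0$ there and continue to the edges. Each $S$ has the form $\{\theta_k:k\notin H\}\cup\{-\theta_k:k\in P\}$ with $|P|=|H|$. Hence these points of $\mathcal R_L$ also have labels $(\nu,P,H)$. We call $P=H=\emptyset$ the *ground sheet*.

Write $g=-2e^{-\beta}$. Then
$$
e^{\beta(\theta)}=\frac{2e^\theta-1}{2-e^\theta},\qquad\beta(-\theta)=-\beta(\theta),\qquad\beta=3\theta+2\theta^3+O(\theta^5). \tag{19}
$$
Let $\Lambda_0,\alpha_0$ be the values on the ground sheet, and put $\beta_k=\beta(\theta_k)$. Equation (17) becomes
$$
\Lambda=\Lambda_0\,e^{-\sum_kn_k\theta_k},\qquad\alpha=\alpha_0\,e^{-\sum_kn_k\beta_k}. \tag{20}
$$

The real parts $a_k=\mathrm{Re}\,\theta_k$ and $b_k=\mathrm{Re}\,\beta_k$ satisfy
$$
\sinh a_k=\sigma\sinh b_k,\qquad\sigma=\tfrac13e^{\nu_1/L}. \tag{21}
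$$
This follows from $|2e^\theta-1|^2-|2-e^\theta|^2=3(|e^\theta|^2-1)$ and $(2e^\theta-1)(2-e^\theta)=e^\theta(5-4\cosh\theta)$.

For $0\le\phi\le\pi$, put $u=L\ln(5-4\cos\phi)$, so that $cL\phi^2\le u\le2L\phi^2$.

**Lemma 2** (App. B): On the strip,
$$
\ln\Lambda_0=\frac1\pi\int_0^\pi\ln(1+e^{\nu-u})\,d\phi,\qquad\ln\alpha_0=\frac3\pi\int_0^\pi e^{-u/L}\ln(1+e^{\nu-u})\,d\phi. \tag{22}
$$
Uniformly in $\nu$,
$$
\ln(1+e^{\nu-u})=(\nu-u)\mathbf 1_{u<\nu_1}+\epsilon,\qquad\int_0^\pi(1+|\nu_1-u|)\,|\epsilon|\,d\phi\le CL^{-1/2}. \tag{23}
$$

The set $\{\phi:u<\nu_1\}$ has length at most $C\sqrt{|\nu|/L}$. Lemma 2 therefore gives
$$
|\ln\alpha_0|\le C\frac{(1+|\nu|)^{3/2}}{L^{1/2}},\qquad\big|\ln\Lambda_0-\tfrac13\ln\alpha_0\big|\le C\frac{(1+|\nu|)^{5/2}}{L^{3/2}}. \tag{24}
$$

## VI. Proof of Theorem 2

Since $\Lambda=\lambda^2$, it suffices to prove Eq. (6) for $T$. For $E>L^{3/2}$, the trivial bound $4^L$ is enough. Let $1\le E\le L^{3/2}$, and consider a label with
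$$
\alpha=1,\qquad-\ln|\Lambda|\le EL^{-3/2}. \tag{25}
$$
Steps 1–3 confine this label, and Step 4 counts the solutions.

**Step 1**: *$\nu_1$ is bounded below.* Let $\nu_1\le-1$. Equation (22) gives $\ln\alpha_0=e^\nu(1+O(e^{\nu_1}))I_L$, where $I_L=\frac3\pi\int_0^\pi e^{-u-u/L}d\phi\asymp L^{-1/2}$. Moreover,
$$
\cosh a_k\ge\mathrm{Re}\cosh\theta_k\ge\tfrac54-\tfrac14e^{-1/L}.
$$
Hence $b_k\ge a_k\ge cL^{-1/2}$ by Eq. (21).

Fix a large constant $C_0$ and let $\nu_1\le-C_0$. On the ground sheet, $0<|\ln\alpha|<1$. On every other sheet, $\ln|\alpha|\le-cL^{-1/2}$. Thus Eq. (25) forces $\nu_1>-C_0$. The same estimates show that, on every sheet,
$$
\sqrt L\,|\alpha-1|\ge c\qquad\text{at }\nu=-C_0. \tag{26}
$$

**Step 2**: *$\nu_1\le CE^{2/5}$.* Because $|\alpha|=1$, Eq. (20) gives, for any real $s$,
$$
-\ln|\Lambda|=s\ln|\alpha_0|-\ln|\Lambda_0|+\sum_kn_k(a_k-sb_k). \tag{27}
$$

Suppose first that $\sigma>1$. Take $s=1$ and note that $a_k\ge b_k$. Put $D=5-4\cos\phi$ and $y=\nu_1/L>\ln3$. Lemma 2 gives
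$$
-\ln|\Lambda|\ge\frac L\pi\int_0^\pi\Big(\frac3D-1\Big)(y-\ln D)_+\,d\phi-C.
$$
Since $3/D-1$ has integral zero, we may subtract $y-\ln3$ from the second factor. The integrand is then nonnegative, and it equals $(3/D-1)\ln(3/D)$ where $D\le3$. Hence $-\ln|\Lambda|\ge cL-C$, which contradicts Eq. (25) for large $L$.

So $\sigma\le1$, and we take $s=\sigma$. Convexity of $\sinh$ on $[0,\infty)$ gives $a_k\ge\sigma b_k$. Furthermore,
$$
\sigma\ln|\alpha_0|-\ln|\Lambda_0|=\frac1\pi\int_0^\pi\big(e^{(\nu_1-u)/L}-1\big)\ln|1+e^{\nu-u}|\,d\phi.
$$
The first factor has modulus at most $3|\nu_1-u|/L$, so the term $\epsilon$ of Eq. (23) contributes $O(L^{-3/2})$. The remaining integrand is at least $(\nu_1-u)_+^2/L$. When $\nu_1>0$, we have $u\le\nu_1/2$ for $\phi\le\sqrt{\nu_1/4L}$. Therefore
$$
\frac{(\nu_1)_+^{5/2}}{8\pi}+L^{3/2}\sum_kn_k(a_k-\sigma b_k)\le E+C. \tag{28}
$$
Together with Step 1, this gives $|\nu|\le CE^{2/5}\le CL^{3/5}$.

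**Step 3**: *$n_k=0$ for $|k|>CE^{2/3}$.* For large $L$, we now have $\sigma\le1/2$, and the $a_k$ are bounded. By concavity of $\mathrm{arsinh}$ on $[0,\infty)$,
$$
\sigma b_k=\sigma\,\mathrm{arsinh}(\sigma^{-1}\sinh a_k)\le\tfrac12\mathrm{arsinh}(2\sinh a_k)\le a_k-ca_k^3.
$$
The last step holds because $a-\frac12\mathrm{arsinh}(2\sinh a)$ is positive for $a>0$ and equals $a^3/2+O(a^5)$ near zero. By Eq. (28), $n_k\ne0$ implies $La_k^2\le CE^{2/3}$.

Next use $2\cosh a_k=|\cosh\theta_k-1|+|\cosh\theta_k+1|$. At $\nu=0$, the two terms on the right are at least $|k|/2L$ and $2$. Moving from $0$ to $\nu$ changes each by at most $|\nu|/2L$. Hence $|k|\le2|\nu|+CLa_k^2$, which proves the claim.

We have shown that Eq. (25) implies
$$
|\nu|\le m,\qquad P,H\subset(-2m,2m),\qquad m=\lceil CE^{2/3}\rceil\ge C_0. \tag{29}
$$

**Step 4**: *Counting.* Fix a small $c_1>0$. If $m>c_1L$, the bound $4^L\le e^{Cm}$ suffices. Otherwise, let $\nu$ range over the whole disc $|\nu|<6m$ in Eq. (18).

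For $|k|>2m$, the right side of Eq. (18) is never a positive real number in this disc. The root with $\mathrm{Re}\,\theta_k>0$ is therefore holomorphic there. Complete these $L-2m$ roots to a set $S$ by choosing $2m$ of the $4m$ roots with $|k|<2m$, and put
$$
G(\nu)=\prod_S\sqrt L\,\big(\alpha(\nu,S)-1\big).
$$
This product has at most $16^m$ factors. It is symmetric in the $4m$ roots, so it is holomorphic in the disc. Its zeros include, with multiplicity, all zeros of $\alpha-1$ on $\mathcal R_L$ that satisfy Eq. (29).

Each such $S$ differs from the ground-sheet choice over the same $z$ only in the $4m$ roots. For small $c_1$, these have $|\theta|,|\beta|\le C\sqrt{m/L}$. Equations (20) and (24) then give $|\ln\alpha|\le Cm^{3/2}L^{-1/2}$. Each factor of $G$ thus has modulus at most $e^{Cm^{3/2}}$. At $\nu=-C_0$, each has modulus at least $c$ by Eq. (26).

Apply Jensen's formula to the discs of radii $2m$ and $4m$ centered at $-C_0$. The number of zeros with $|\nu|\le m$ is at most $C\,16^mm^{3/2}\le e^{Cm}$. Lemma 1 now gives Eq. (6). ∎

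## VII. SFF in the absence of $\mathcal T$-symmetry

This section proves Theorem 3.

### A. Convergence of the slow eigenvalues

Let $\mathcal K_m\subset\mathcal R$ be the compact set of points having a label with $|\nu|\le m$ and $P,H\subset(-2m,2m)$. The interiors of these sets exhaust $\mathcal R$.

Let $\Theta(y)=y+O(y^3)$ be the odd analytic solution of $5-4\cosh\Theta=e^{-2y^2}$ near zero. Its coefficients are real, so it preserves the sign of the real part of small $y$. For bounded $\nu,k$ and large $L$, Eq. (18) reads
$$
\theta_k=\Theta\big(\kappa_k/\sqrt{2L}\big). \tag{30}
$$
Since $\Theta$ is odd and injective, bounded labels are glued in the same way on $\mathcal R$ and on $\mathcal R_L$. For fixed $m$ and large $L$, we may thus regard $\mathcal K_m$ as part of $\mathcal R_L$.

On this part, define the holomorphic functions
$$
\eta_L=\frac{\sqrt{2L}}3\ln\alpha,\qquad\mathcal E_L=(2L)^{3/2}\big(\ln\Lambda-\tfrac13\ln\alpha\big).
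$$
They are bounded uniformly in $L$ by Eqs. (19), (20), (24) and (30). In particular, $\alpha$ and $\Lambda$ are close to 1, and the logarithms are principal.

Substitute $\phi=v/\sqrt{2L}$ in Eq. (22). Then $u\to v^2$ and $u\ge cv^2$. Dominated convergence and $\beta/3-\theta=\frac23\theta^3+O(\theta^5)$ give $\eta_L\to\eta$ and $\mathcal E_L\to\mathcal E$ inside each strip. By Vitali's theorem, the convergence is locally uniform on $\mathcal R$, and the limits are holomorphic.

As $\nu\to-\infty$, we have $\eta\sim e^\nu/(2\sqrt\pi)$ on the ground sheet and $\mathrm{Re}\,\eta\to-\infty$ on the others. The zeros $\mathsf r_j$ of $\eta$ are therefore isolated. By Hurwitz's theorem and Lemma 1, they give eigenvalues
$$
\Lambda_j=\exp\frac{\mathcal E_j+o(1)}{(2L)^{3/2}}, \tag{31}
$$
with matching multiplicities. Conversely, for fixed $E$, Eq. (29) places all solutions of Eq. (25) in one $\mathcal K_m$. For large $L$, they are therefore among finitely many of the eigenvalues (31). The count (6) passes to the limit, so the series (8) converges absolutely.

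The list of zeros is not empty. For $P=\{k\}$, $H=\{-k\}$ and real $\nu$, the function $\eta$ is real and tends to $\pm\infty$ as $\nu\to\pm\infty$.

### B. Every mode decays

For $a>0$, the matrix $T(a)$ is nonnegative and irreducible. Its spectral radius is a simple eigenvalue and is real analytic in $a$.

By Eq. (22), $\alpha_0$ and $\Lambda_0$ are positive analytic functions of $Z=e^\nu\in(-1,1)$. By Lemma 1, $\Lambda_0$ is an eigenvalue of $T(\alpha_0)$. It equals the spectral radius near $Z=0$, and hence on all of $(-1,1)$. Therefore
$$
\alpha(\mathsf r)=\alpha_0(Z)\quad\Longrightarrow\quad|\Lambda(\mathsf r)|\le\Lambda_0(Z). \tag{32}
$$

Let $\mathsf r_Z$ be the ground-sheet point over a small $Z<0$. Both $\eta(\mathsf r_Z)$ and $\mathcal E(\mathsf r_Z)$ equal $Z/(2\sqrt\pi)+O(Z^2)$. Fix $j$. By the open mapping theorem, there are points $\mathsf r'$ with $\eta(\mathsf r')=\eta(\mathsf r_Z)$ that tend to $\mathsf r_j$ as $Z\to0^-$.

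At fixed $Z$, Hurwitz's theorem gives zeros of $\eta_L-\eta_L(\mathsf r_Z)$ that converge to $\mathsf r'$. Applying Eq. (32) to them and letting $L\to\infty$ yields $\mathrm{Re}\,\mathcal E(\mathsf r')\le\mathcal E(\mathsf r_Z)$.

Since $d\mathcal E=\eta\,d\nu$, the function $\mathcal E-\mathcal E_j$ vanishes at $\mathsf r_j$ to higher order than $\eta$. Hence $\mathcal E(\mathsf r')=\mathcal E_j+o(|Z|)$. For small negative $Z$, we conclude that
$$
\mathrm{Re}\,\mathcal E_j\le\frac Z{2\sqrt\pi}+o(|Z|)<0.
$$

Only finitely many $\mathcal E_j$ lie in any half-plane $\mathrm{Re}\,\mathcal E\ge-E$. Thus $\Gamma=\min_j(-\mathrm{Re}\,\mathcal E_j)$ is positive, and
$$
(2L)^{3/2}\ln|\lambda_1|^2\longrightarrow-\Gamma. \tag{33}
$$

### C. Scaling function and Thouless time

By Sec. VI, the eigenvalues with $-L^{3/2}\ln|\Lambda|>E$ contribute to the sums in Eq. (14) at most
$$
\sum_{j\ge\lfloor E\rfloor}\exp\Big(C(j+1)^{2/3}-\frac{jt}{2L^{3/2}}\Big).
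$$
When $t/L^{3/2}$ is bounded below, this tends to zero as $E\to\infty$, uniformly in $L$. We may therefore insert Eq. (31) into Eq. (14) term by term. With Eq. (13), this proves part (b).

For $t\ge L^{3/2}$, the same count and Eq. (33) give
$$
\sum_{\Lambda\ne1}|\Lambda|^{t/2}\le|\lambda_1|^{t/2}\sum_{\Lambda\ne1}|\Lambda|^{t/4}\le Ce^{-ct/L^{3/2}}.
$$
With Eqs. (13) and (14), this proves part (a) and the upper bound on $t^*_\delta$.

As $\tau\to\infty$, the function $e^{\Gamma\tau}(F(\tau)-1)$ differs by $o(1)$ from a nonempty finite sum of terms $e^{i\omega\tau}$. Such a sum does not tend to zero. Hence $F(\tau_0)\ne1$ for some $\tau_0>0$. For $\delta<|F(\tau_0)-1|$, part (b) gives $t^*_\delta\ge cL^{3/2}$.

Finally, Eqs. (6) and (33) show that $d_1$ is bounded, so $t^*\asymp L^{3/2}$. ∎

The effect also occurs when every gate conserves a charge. Take two copies of the model, in the sector $Q_1=Q_2=0$. Implement the shifts by swapping the right movers of each copy with the left movers of the other. Every gate then commutes with $Q_1-Q_2$, while $Q_1+Q_2$ is a second charge conserved over a full period. For the kick $V\otimes V$, both $\varepsilon$ and $\mathrm{tr}\mathcal M^t$ are squared. Theorem 3 therefore holds with $F^2$ in place of $F$.

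## VIII. Lower bound for $\mathcal T^2=1$

This section proves Theorem 4. We use a density wave as a trial function, as in the variational estimates of Ref. [7].

Let $\langle\cdot\rangle_Q$ be the normalized trace over the sector. Let $\langle\cdot\rangle_y$ be the product state proportional to $\prod_xy^{q_x}$, with $y$ chosen to give mean charge $Q$. The fugacity $y$ stays in a compact subset of $(0,\infty)$.

Let $\bar q$ and $v$ be the one-site mean and variance in this state. By the local limit theorem [22], $n$ sites have total charge $j$ with probability $(2\pi nv)^{-1/2}(e^{-(j-n\bar q)^2/2nv}+o(1))$, uniformly in $j$ and in such $y$. Conditioning on the total charge gives $\mathrm{Var}_Q(q_1)\ge c$. It also gives
$$
\langle O\rangle_Q\le C\langle O\rangle_y \tag{34}
$$
for every positive operator $O$ supported on at most $L/2$ sites.

Put $f=\sum_xe^{ikx}q_x$ with $k=2\pi/L$. Exchangeability of the sites gives $\langle f\rangle_Q=0$ and
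$$
\langle|f|^2\rangle_Q=\frac{L^2}{L-1}\mathrm{Var}_Q(q_1)\ge cL.
$$

Let $\Delta_x=V^\dagger q_xV-q_x$ in case (i), and $\Delta_x=i[H_1,q_x]$ in case (ii). Put $X=\sum_xe^{ikx}\Delta_x$. Then
$$
\frac1{\mathcal N}\sum_{n,n'}\mathcal M_{nn'}|f(n)-f(n')|^2=\big\langle[f,V]^\dagger[f,V]\big\rangle_Q\le\langle X^\dagger X\rangle_Q. \tag{35}
$$
Equality holds in case (i), and case (ii) follows from Duhamel's formula.

The operators $\Delta_x$ are traceless, are supported within distance $R$ of $x$, and sum to zero. Expand them in a product operator basis built from the identity and traceless matrices. A nontrivial basis element can occur in $\Delta_x$ only for $x$ in an interval of at most $2R+1$ sites, and its coefficients there sum to zero. Taking partial sums over this interval gives $\Delta_x=j_{x-1}-j_x$, where $\|j_x\|\le C$ and $j_x$ is supported within distance $R$ of $x$.

Since $\langle\Delta_x\rangle_y=0$, the mean $\bar j=\langle j_x\rangle_y$ does not depend on $x$. Thus
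$$
X=(e^{ik}-1)\sum_xe^{ikx}(j_x-\bar j).
$$
Split the sum into eight nearly equal arcs, and apply the triangle inequality and Eq. (34). In the product state, terms farther apart than $2R$ are uncorrelated. Hence $\langle X^\dagger X\rangle_Q\le Ck^2L\le C/L$.

For symmetric $\mathcal M$, the variational principle and Eq. (35) show that the second-largest eigenvalue is at least $1-C/L^2$. All eigenvalues are real, so Eq. (10) follows for even $t$. The statement about $K(t)$ follows from Theorem 1. ∎

## IX. Conclusion

In the random phase ensemble, the $L^2$ law of Ref. [4] extends as a leading-order lower bound to every local conserving kick with symmetric $\mathcal M$ at nontrivial filling. It does not extend to all such kicks without time reversal. For the kick (3), with odd $L$ and $Q=0$, the exact SFF reaches the CUE ramp after a time of order $L^{3/2}$. Along even times, its approach is described by the KPZ function (8).

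Several questions remain open. We have not shown that $3/2$ is the smallest exponent available to a fixed translation-invariant kick, and we have not treated $\mathcal T^2=-1$. Our kick is a circuit, so the example does not contradict the results of Ref. [4] for hopping Hamiltonians. The phases are independent throughout, and it would be valuable to prove the same scaling for a short-range disordered $W$.

## Appendix A: Proof of Lemma 1

The determinant ansatz is of the type used in Refs. [14,23]. For the continuous-time process, the Riemann surface of Bethe roots and completeness are studied in Refs. [16,24]. We give a direct proof for our chain.

**Eigenfunctions.** Put $\varphi_s(x;w)=\xi^xw^{-\lfloor(x+s)/2\rfloor}$. Since $w=\frac14+\frac34\xi$, step $s$ for a single walker maps $\varphi_s$ to $\varphi_{s-1}$. For $S=\{w_1,\dots,w_L\}$, define on $\mathbb Z^L$
$$
\Psi_s(x_1,\dots,x_L)=\det\big[g(w_j)^i\varphi_s(x_i;w_j)\big]_{i,j=1}^L.
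$$
We have $\varphi_s(x+2L)=Y^L\varphi_s(x)$ and $(gY)^L=z$. A cyclic shift of $L$ rows is an even permutation. Hence $\Psi_s$ satisfies Eq. (15) with $a=\alpha$.

If exclusion is ignored, step $s$ acts row by row and maps $\Psi_s$ to $\Psi_{s-1}$. Exclusion matters only when $x_i=x\equiv s\pmod2$ and $x_{i+1}=x+1$. In that case walker $i+1$ does not move, and
$$
\varphi_s(x+1)-\varphi_s(x)=g\,\varphi_s(x+1).
$$
The forbidden jump would therefore add row $i+1$ to row $i$, which leaves the determinant unchanged. Equation (15) reduces the pair $(L,1)$ to this case.

The true step thus also maps $\Psi_s$ to $\Psi_{s-1}$. Since $\Psi_0=\Lambda\Psi_2$, we obtain $T(\alpha)\Psi_0=\Lambda\Psi_0$.

**Degree of $\alpha$.** For $z\ne0,\infty$, the function $\alpha$ is finite and nonzero.

As $z\to0$, half of the roots tend to $1$, with $|g|\asymp|z|^{1/L}$. The other half tend to $1/4$, with $|g|\asymp|z|^{-1/L}$. If $S$ contains $n$ roots of the second kind, then $|\alpha|\asymp|z|^{2n/L}$. So $\alpha$ vanishes over $z=0$, except at the single point with $n=0$. At that point $\Lambda=1$ and $\alpha=\prod_SY=1$, because the $L$th roots of $z$ have product $z$.

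As $z=\zeta^L\to\infty$, each equation $gY=\zeta\omega^k$, with $\omega=e^{2\pi i/L}$, has one large and one small root:
$$
\begin{array}{lllll}
\text{large:}&|w|\asymp|\zeta|,&\xi\to\infty,&g\to1,&Y\sim\zeta\omega^k;\\
\text{small:}&|w|\asymp|\zeta|^{-1},&\xi\to-\frac13,&g\to4,&Y\sim\zeta\omega^k/4.
\end{array}
$$
If $S$ contains $n$ small roots, then $\alpha=4^{-n}\zeta^L(1+O(1/\zeta))$. Hence $\alpha$ has the same poles as $z$, with the same orders. It is nonconstant on each component of $\mathcal R_L$ and has total degree $\binom{2L}L$.

**Completeness.** Fix $L$, let $a\to+\infty$, and put $\zeta_n=(4^na)^{1/L}$. Choose $n$ indices $k$ for small roots and $L-n$ indices for large roots. For each choice, the inverse function theorem gives a solution of $\alpha=a$ with $\zeta/\zeta_n\to1$. There are $\sum_n\binom Ln^2=\binom{2L}L$ choices. Different values of $n$ give different eigenvalues, since $|\Lambda|\asymp\zeta_n^{L-2n}$.

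Fix $n$, and evaluate $\Psi_0$ on configurations in $[0,2L)$ with exactly $n$ even coordinates. Put $y_i=\lfloor x_i/2\rfloor$. The matrix entries are $g_j^iY_j^{y_i}$ for even $x_i$ and $g_j^i\xi_jY_j^{y_i}$ for odd $x_i$. Divide row $i$ by $\zeta_n^{y_i}$, and divide each large-root column by $\xi_j$. In the limit, the large-root columns vanish on the rows with even $x_i$. The determinant therefore tends to
$$
c(x)\,\det[\omega^{ky_i}]_{x_i\text{ odd},\ k\text{ large}}\;\det[\omega^{ky_i}]_{x_i\text{ even},\ k\text{ small}},
$$
where $c(x)\ne0$ does not depend on the chosen indices.

Apart from $c(x)$, these are the entries of a tensor product of two exterior powers of the Fourier matrix, which is invertible. For large $a$, we have thus found $\binom{2L}L$ independent eigenfunctions. By the degree count, they exhaust the zeros of $\alpha-a$. Hence
$$
\det(\lambda-T(a))=\prod_{\alpha(\mathsf r)=a}(\lambda-\Lambda(\mathsf r))
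$$
for all large positive $a$. With the product taken with multiplicity, both sides are rational in $a$. The identity therefore holds for all $a\ne0$. ∎

## Appendix B: Proof of Lemma 2

For $|w|>1/2$,
$$
\cosh\theta-\cos\phi=w\Big(1-\frac{e^{i\phi}}{2w}\Big)\Big(1-\frac{e^{-i\phi}}{2w}\Big).
$$
Put $D=5-4\cos\phi$. Then $3/D$ is the Poisson kernel of the unit disc at the point $1/2$. The mean value property and Poisson's formula give
$$
\frac1\pi\int_0^\pi\ln|\cosh\theta-\cos\phi|\,d\phi=\ln|w|,\qquad\frac1\pi\int_0^\pi\frac3D\ln|\cosh\theta-\cos\phi|\,d\phi=\ln\Big|\frac{9Y}{16}\Big|.
$$
Subtract the same identities at $w=1$, where $Y=1$ and $\cosh\theta-\cos\phi=D/4$. Then sum over the roots $\theta_k$, using
$$
\prod_k\frac{4(\cosh\theta_k-\cos\phi)}D=1+e^\nu D^{-L}=1+e^{\nu-u}.
$$
On the ground sheet, $\prod_kg_kY_k=z$, so $\alpha_0=\prod_kY_k$. This proves the real parts of Eq. (22). Both sides are holomorphic inside the strip and tend to zero as $\nu_1\to-\infty$, so they agree there. The identities extend to the edges by continuity.

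To prove Eq. (23), use $\ln(1+e^{\nu-u})=\nu-u+\ln(1+e^{u-\nu})$ for $u<\nu_1$. In both ranges of $u$, this gives $|\epsilon|\le h(|\nu_1-u|)$, where $h(s)=-\ln(1-e^{-s})$.

The variable $u$ increases from $0$ to $u_{\max}=L\ln9$, and $du/d\phi\ge\frac49L\sin\phi$. Since $u\le2L\phi^2$ and $u_{\max}-u\le CL(\pi-\phi)^2$,
$$
\frac{d\phi}{du}\le CL^{-1/2}\big(u^{-1/2}+(u_{\max}-u)^{-1/2}\big).
$$
The function $(1+s)h(s)$ has a logarithmic singularity at zero and decays exponentially. Thus $\int_0^\infty(1+|y-u|)\,h(|y-u|)\,u^{-1/2}du$ is bounded uniformly in real $y$. Equation (23) follows. ∎
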